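# ASYMPTOTICALLY MINIMAX M ESTIMATION OF AN ADDITIVE COMPONENT: GROSS ERRORS CAN BREAK THE ORACLE PROPERTY

Claude

*Autonomous unpublished manuscript*

*Abstract*: We estimate one component of an additive regression function at an interior point when each response is replaced, with probability $\nu_n\to0$, by an arbitrary value. The component has Hölder smoothness $s>1/2$, and the others have smoothness above $2s/(2s+1)$. The design density is continuous and positive on a cube. The errors are conditionally symmetric with finite Fisher information, and their law varies continuously with the regressors. Given the smoothness class and $\nu_n$, but neither of these laws, we construct an M estimator that attains the exact asymptotic minimax constant for Huber's overshoot and undershoot criterion in independent samples. When $\nu_n=O(n^{-s/(2s+1)})$, it is asymptotically normal apart from its bias terms. The upper bound and the normal limit hold for $\beta$-mixing samples with bounded pair densities and $\beta_k=O(k^{-\delta})$, at almost every point if $\delta>1$ and at every interior point if $\delta>2$. With at least two regressors, the minimax constant equals that of an oracle who knows the other components, for all such laws, if and only if $\nu_n=o(n^{-s/(2s+1)})$. When contamination dominates, the constant is the value of a signed transport problem.

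*Short Running Title.* Minimax Robust Additive Regression

*Key words and phrases*: additive model, gross errors, M estimator, marginal integration, minimax constant, oracle property.

## 1. Introduction

A regression function of many variables can be estimated well only if it has some structure. A common choice is the additive model

$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\mu+\sum_{j=1}^d m_j(x_j),\qquad E\,m_j(X_j)=0, \tag{1}$$

whose components can be recovered at univariate rates (Stone 1985).

Tamine, Härdle and Yang (2002) protected the marginal integration estimator of Linton and Nielsen (1995) against outliers by integrating a local M estimator. For conditionally symmetric errors and $\beta$-mixing data, their Theorems 3 and 4 state that this estimator has a bounded influence function and a normal limit at rate $\sqrt{nh}$. Their bandwidth conditions require a compactly supported joint density with more than $2d+1$ derivatives. Kong, Linton and Xia (2010) obtained normality for local polynomials of degree $p$ with $3d<2p+5$, under a mixing rate that depends on $d$. Boente and Martínez (2017) treated independent data with $d$ derivatives.

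Other estimators have the *oracle property*: they do as well as if the remaining components were known. See Fan, Härdle and Mammen (1998) and Wang and Yang (2007) for means, and Horowitz and Lee (2005) and Lee, Mammen and Park (2010) for quantiles. The property extends to minimax constants (Horowitz, Klemelä and Mammen 2006) and to rough nuisance components (Wahl 2014). These results concern uncontaminated samples. For contaminated samples, nonparametric rates are given by Du et al. (2018), Zhao and Wan (2024) and Li and Neykov (2026).

Our first aim is to replace bounded influence by exact optimality, while keeping asymptotic normality. For every contamination level $\nu_n\to0$ we find the smallest error that any estimator can guarantee in independent samples, including its constant. We attain it without knowing the design density or the conditional error law. The smoothness and mixing conditions do not depend on $d$, and the errors need no moments.

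Our second aim is to decide whether the oracle property survives contamination. Observations far from the point of interest add nothing to the asymptotic variance. Through the other components, however, their outliers add a bias of order $\nu_n$. Our estimator therefore uses two scores, one near the point and one on the whole sample. For heteroscedastic errors, no estimator can in general remove the extra bias, and it can enlarge the minimax constant by an arbitrarily large factor.

Several ideas are borrowed. The risk criterion is that of Huber (1968). Rieder (1980) and Bickel (1984) developed the shrinking neighborhood theory for parametric models, and Hable, Ruckdeschel and Rieder (2010) studied semiparametric ones. Kohl (2005) examined the loss of adaptivity under contamination in parametric models. The modulus of continuity and its duality come from the Gaussian theory of Donoho (1994); see also Armstrong and Kolesár (2018). The undersmoothed step function pilot follows Wang and Yang (2007). Local estimators that adapt to the error law are given by Chichignoud and Lederer (2014) and Young, Shah and Samworth (2026).

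Section 2 gives the lower bound. Section 3 constructs the estimator and states its properties. Section 4 treats the oracle property. The formal assumptions and all proofs are in the Appendix.

## 2. Attainable accuracy under gross errors

### 2.1 Functional presentation of the bound

Fix a coordinate $\alpha$ and a point $t\in(0,1)$, and write $\mathbf x=(x_\alpha,\mathbf z)$ and $\mathbf X_i=(X_{i\alpha},\mathbf Z_i)$. The dimension $d$ is fixed. We work under assumptions (A1) to (A5) of Section A.1. In particular, the density $f$ of $\mathbf X$ is continuous and positive on $[0,1]^d$. The conditional error density $p(e|\mathbf x)$ is even in $e$, and its square root is continuous in $\mathbf x$ in the Sobolev space $H^1(\mathbb R)$.

A dot denotes $\partial/\partial e$. Put

$$\ell=-\dot p/p,\qquad b(\mathbf x)=\Big\{\int|\dot p(e|\mathbf x)|\,de\Big\}^{-1},\qquad J=\iint \ell^2(t,\mathbf z,e)\,p(e|t,\mathbf z)f(t,\mathbf z)\,de\,d\mathbf z .$$

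Let $r=\lceil s\rceil-1$, and let $\Sigma$ be the set of functions on $\mathbb R$ with $|g^{(r)}(u)-g^{(r)}(u')|\le L|u-u'|^{s-r}$. Fix a set $\mathcal I\ni\alpha$ indexing the unknown components. The known ones are subtracted from $Y$. Thus $\mathcal I=\{1,\dots,d\}$ is the problem of interest, and $\mathcal I=\{\alpha\}$ is the oracle's problem.

The class $\mathcal M$ consists of the functions (1) with $m_j=0$ for $j\notin\mathcal I$, with $m_\alpha$ the restriction of a member of $\Sigma$, and with

$$|m_j(x)-m_j(x')|\le M|x-x'|^\eta\quad\text{for all }j.$$

Here $s>1/2$, $2s/(2s+1)<\eta\le1$ and $\eta<s$. Lipschitz nuisance components are therefore allowed for every $s$.

Let $O_1,\dots,O_n$ be independent Bernoulli variables with mean $\nu=\nu_n$, independent of the sample. We observe $(\mathbf X_i,Y_i')$, where $Y_i'=Y_i$ if $O_i=0$. If $O_i=1$, then $Y_i'$ is arbitrary and may depend on the whole sample. This includes Huber's gross error model with a contaminating law that depends on $\mathbf x$ and $n$. The regressors are not contaminated.

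Fix $\gamma\in(0,1/2)$, and let $z_\gamma$ be the upper $\gamma$ quantile of $N(0,1)$. The *radius* $\rho_n(T)$ of an estimator $T$ is the infimum of the $\rho$ for which

$$\sup_{m\in\mathcal M}\Pr\Big[\sup_{Y'}\ \pm\{T-m_\alpha(t)\}>\rho\Big]\le\gamma\quad\text{for both signs.} \tag{2}$$

The law of the process $(\mathbf X_i,\varepsilon_i)$ is held fixed as $m$ varies. Probabilities are outer probabilities where needed.

Let $\mathcal A$ be the space of square integrable functions $G(\mathbf x)=\sum_{j\in\mathcal I}G_j(x_j)$, and let $F_\alpha$ be the law of $X_\alpha$. The marginal integral of $G$ is

$$\bar G(\mathbf z)=\int G(x_\alpha,\mathbf z)\,dF_\alpha(x_\alpha).$$

We normalize the $\alpha$th component by $G_\alpha=G-\bar G$. With $p$ and $\ell$ evaluated at $\mathbf x=(t,\mathbf z)$, define

$$\Delta_\kappa(y,\mathbf z)=\min\Big\{\Big(\int v^2p\,de\Big)^{1/2}:\ \int|y\ell-v|\,p\,de\le\kappa\Big\}. \tag{3}$$

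This measures the part of a shift $y$ that contamination of size $\kappa$ cannot hide. It is zero exactly when $|y|\le\kappa b(t,\mathbf z)$.

Call $(g,G)\in\Sigma\times\mathcal A$ *feasible for* $(a,\kappa)$ if

$$|G|\le\kappa b\ \text{ a.e.},\qquad \iint\Delta_\kappa^2\{g(u)+\bar G(\mathbf z),\mathbf z\}\,f(t,\mathbf z)\,d\mathbf z\,du\le a^2. \tag{4}$$

Our bound is

$$\omega(a,\kappa)=\sup\{g(0):(g,G)\text{ feasible for }(a,\kappa)\},\qquad \omega_n=\omega(z_\gamma n^{-1/2},\nu).$$

It has a dual description in terms of scores. Let $P$ be the law of $(\mathbf X,\varepsilon)$, let $\|\cdot\|$ be the $L^2(P)$ norm, and put

$$\Pi(du,d\mathbf z,de)=f(t,\mathbf z)\,p(e|t,\mathbf z)\,du\,d\mathbf z\,de .$$

Write $\vartheta=\tanh$. Fix sequences of *local scores* $\psi_j(u,\mathbf z,e)$ and *global scores* $\varphi_j(\mathbf x,e)$, $j\ge0$, all odd in $e$. We take

$$\psi_j=u^j1\{|u|\le1\}\,\vartheta(e),\qquad 0\le j\le r.$$

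All other members are smooth and compactly supported. In each family, we require every continuous, compactly supported function that is odd in $e$ to be a uniform limit of linear combinations supported in a common compact set. Denote the linear spans by $\mathcal D$ and $\mathcal D'$.

Let $\mathcal D_0$ consist of the $\psi\in\mathcal D$ with $\Pi[\dot\psi u^j]=1\{j=0\}$ for $j\le r$. Write $\psi^*=\sup_e|\psi|$, and likewise $\varphi^*$. Finally, put

$$B(\psi)=\sup_{g\in\Sigma}|g(0)-\Pi[\dot\psi g]|,\qquad \mathcal R_{\psi,\varphi}(G)=P[\dot\varphi G]+\Pi[\dot\psi\bar G],$$

and let $\|\mathcal R_{\psi,\varphi}\|$ be the norm of this functional on $\mathcal A$.

**Lemma 1** *Under (A2) and (A3), $\omega$ is finite, continuous, concave and nondecreasing on $[0,\infty)^2$, and positive except at the origin. It satisfies $\omega(h^{s+1/2}a,h^s\kappa)=h^s\omega(a,\kappa)$ for $h>0$. For every $K_0\ge\kappa\max b$,*

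$$\omega(a,\kappa)=\inf_{\psi\in\mathcal D_0,\ \varphi\in\mathcal D'}\Big\{B(\psi)+a(\Pi\psi^2)^{1/2}+\kappa(\Pi\psi^*+P\varphi^*)+K_0\|\mathcal R_{\psi,\varphi}\|\Big\}. \tag{5}$$

The four terms account for smoothing bias, sampling error, gross errors, and errors in the other components. The lemma gives $\omega_n\asymp n^{-s/(2s+1)}+\nu$. When either term dominates, the constant simplifies.

**Corollary 1** *Assume (A2) and (A3).*

*(i) If $\nu n^{s/(2s+1)}\to0$, then*

$$\omega_n\sim A_s\,L^{1/(2s+1)}\Big(\frac{z_\gamma^2}{Jn}\Big)^{s/(2s+1)},$$

*where $A_s$ is the supremum of $g(0)$ over $g\in L^{-1}\Sigma$ with $\int g^2\le1$.*

*(ii) If $\nu n^{s/(2s+1)}\to\infty$, then $\omega_n\sim\nu\,\mathcal T$, where*

$$\mathcal T=\omega(0,1)=\sup\{G_\alpha(t):G\in\mathcal A\text{ continuous},\ |G|\le b\}=\min_\pi\int b\,d|\pi| . \tag{6}$$

*The minimum is over signed measures on the cube whose $\alpha$th marginal is $\delta_t-F_\alpha$ and whose $j$th marginal is zero for every other $j\in\mathcal I$. Here $\delta_t$ is the unit mass at $t$.*

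### 2.2 Lower bound for all estimators

For independent observations put $R_n=\inf_T\rho_n(T)$. The infimum includes estimators that know $f$ and $p$.

**Theorem 1** *Under (A2) to (A5), for independent observations, $\liminf R_n/\omega_n\ge1$.*

The proof perturbs $m$ on two scales. A local bump is hidden partly by noise and partly by outliers. An additive perturbation spread over the whole cube is hidden entirely by outliers.

## 3. M estimation with a local and a global score

### 3.1 Model specification

We now allow the dependence described in (A1). Put

$$h=\max\{n^{-1/(2s+1)},\nu^{1/s}\},\qquad a_n=\frac{z_\gamma}{\sqrt{nh^{2s+1}}},\qquad \kappa_n=\frac{\nu}{h^s}.$$

Then $a_n\le z_\gamma$ and $\kappa_n\le1$, with equality in at least one of the two. Also $\omega_n=h^s\omega(a_n,\kappa_n)$. Let

$$U_i=(X_{i\alpha}-t)/h,\qquad \Lambda=\log(1/h),\qquad N=\lceil h^{-\tau}\rceil,\qquad s/\eta<\tau<s+1/2 .$$

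Let $\mathcal G\subset\mathcal A$ consist of the functions whose components are constant on each of $N$ equal subintervals of $[0,1]$. For $G\in\mathcal G$, the empirical marginal integral is $G^\circ(\mathbf z)=n^{-1}\sum_iG(X_{i\alpha},\mathbf z)$.

Let $j_n$ be the largest integer not exceeding $\Lambda$ with the following property. For $j\le j_n$, the functions $\psi_j,\varphi_j$ and their first two derivatives in $e$ are bounded by $\Lambda$, and $\psi_j$ vanishes for $|u|>\Lambda$. Then $j_n\to\infty$. A vector $\xi\in\mathbb R^{2j_n+2}$ gives linear combinations $\psi_\xi$ and $\varphi_\xi$ of these scores. Finally, let

$$\Sigma_\Lambda=\{g\in\Sigma:|g^{(j)}(0)|\le\Lambda\text{ for }j\le r\}.$$

### 3.2 Estimation procedure

The estimator is computed in four steps, and each minimization is convex.

- Let $\tilde m$ minimize $\sum_i\log\cosh\{Y_i'-G(\mathbf X_i)\}$ over $G\in\mathcal G$. Put $\tilde\varepsilon_i=Y_i'-\tilde m(\mathbf X_i)$.

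- Among polynomials of degree at most $r$, let $\tilde Q$ minimize
$$\sum_i1\{|U_i|\le1\}\log\cosh\{Y_i'-\tilde m^\circ(\mathbf Z_i)-Q(U_i)\}.$$

- Let $\tilde P$ put mass $1/n$ at each $(\mathbf X_i,\tilde\varepsilon_i)$, and let $\tilde\Pi$ put mass $1/(nh)$ at each $(U_i,\mathbf Z_i,\tilde\varepsilon_i)$. Define $\tilde q_\xi\in\mathcal G$ by
$$\tilde P[\dot\vartheta\,\tilde q_\xi G]=\tilde P[\dot\varphi_\xi G]+\tilde\Pi[\dot\psi_\xi G^\circ]\qquad\text{for all }G\in\mathcal G. \tag{7}$$
Let $\hat\xi$ minimize
$$\tilde C(\xi)=\sup_{g\in\Sigma_\Lambda}|g(0)-\tilde\Pi[\dot\psi_\xi g]|+a_n(\tilde\Pi\psi_\xi^2)^{1/2}+\kappa_n\big\{\tilde\Pi\psi_\xi^*+\tilde P\varphi_\xi^*+(\tilde P\tilde q_\xi^2)^{1/2}\big\}+\frac{|\xi|^2}{\Lambda}. \tag{8}$$

- Set
$$\hat m_\alpha(t)=\tilde Q(0)+\frac1{nh}\sum_i\psi_{\hat\xi}\{U_i,\mathbf Z_i,Y_i'-\tilde m^\circ(\mathbf Z_i)-\tilde Q(U_i)\}+\frac1n\sum_i\varphi_{\hat\xi}(\mathbf X_i,\tilde\varepsilon_i). \tag{9}$$

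If (7) is singular, set the estimate to zero. The procedure uses $s,L,\eta,\nu$ and $\gamma$. It does not use $f$, $p$ or the mixing coefficients. Both scores are bounded for each $n$.

### 3.3 Asymptotic analysis

The results below hold for $t$ outside a set $\mathcal E$ that depends only on the law of the process $(\mathbf X_i,\varepsilon_i)$. This set is empty if the mixing exponent satisfies $\delta>2$, and in particular for independent data. For $1<\delta\le2$ it has Hausdorff dimension at most $2-\delta$, hence Lebesgue measure zero.

**Lemma 2** *Assume (A1) to (A5) and $t\notin\mathcal E$. There are nonrandom local scores $\psi^{(n)}$ and numbers $B_n,\Gamma_n$, which depend on the process only through $P$, such that*

$$\hat m_\alpha(t)-m_\alpha(t)=\frac1{nh}\sum_i\psi^{(n)}(U_i,\mathbf Z_i,\varepsilon_i)+\mathrm{bias}_n(m)+\Theta_n+o_p(h^s), \tag{10}$$

*uniformly in $m\in\mathcal M$ and simultaneously for all values of the outliers. The bias term is nonrandom, with $|\mathrm{bias}_n(m)|\le h^sB_n$. The term $\Theta_n$ satisfies $|\Theta_n|\le\nu\Gamma_n$ and vanishes if no response is altered. With $\sigma_n^2=h^{-1}E\,\psi^{(n)}(U_1,\mathbf Z_1,\varepsilon_1)^2$,*

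$$B_n+a_n\sigma_n+\kappa_n\Gamma_n\le\omega(a_n,\kappa_n)+o(1). \tag{11}$$

This expansion gives the exact robustness statement.

**Theorem 2** *Under (A1) to (A5), for $t\notin\mathcal E$,*

$$\limsup\ \rho_n\{\hat m_\alpha(t)\}/\omega_n\le1,\qquad h^s\tilde C(\hat\xi)/\omega_n\xrightarrow{p}1 .$$

*For independent observations, $R_n\sim\rho_n\{\hat m_\alpha(t)\}\sim\omega_n$.*

Thus, for any $\iota>0$, the interval $\hat m_\alpha(t)\pm(1+\iota)h^s\tilde C(\hat\xi)$ has asymptotic coverage at least $1-2\gamma$, uniformly over $\mathcal M$ and the outliers. We turn to the limit law.

**Theorem 3** *Assume (A1) to (A5), $t\notin\mathcal E$ and $\nu=O(n^{-s/(2s+1)})$. Then $\sigma_n$ is bounded away from zero and infinity, $(\tilde\Pi\psi_{\hat\xi}^2)^{1/2}/\sigma_n\to1$ in probability, and*

$$\frac{\sqrt{nh}}{\sigma_n}\big\{\hat m_\alpha(t)-m_\alpha(t)-\mathrm{bias}_n(m)-\Theta_n\big\}\xrightarrow{\mathcal L}N(0,1).$$

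*If $(a_n,\kappa_n)\to(a,\kappa)$ and $\partial\omega(a,\kappa)/\partial a$ exists, then $\sigma_n$ converges to this derivative. It always exists when $\kappa=0$. If $s$ is not an integer and $m_\alpha$ has a bounded derivative of order $r+1$, then $\mathrm{bias}_n(m)$ can be omitted.*

Remarks:

- For clean data, the last statement gives a centered normal limit, as in Theorem 4 of Tamine, Härdle and Yang (2002). Their variance is $\int K^2\cdot\iint w^2pf\,de\,d\mathbf z$, where $K$ is the kernel and $w$ is a normalized score with $\iint w\ell pf\,de\,d\mathbf z=1$. By the Cauchy–Schwarz inequality, the second factor is at least $1/J$, with equality only if $w=\ell/J$. Corollary 1(i) shows that (9) attains the accuracy determined by $J$ itself.

- Assumption (A1) includes a bound on pair densities, which that paper omits. Some such condition is needed there too. If each observation repeats its predecessor with probability $1/2$ and is otherwise drawn afresh, then $\beta_k\le2^{-k}$, yet the variance of the linear term is asymptotically tripled.

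- The lower bound is proved for independent data only. A particular dependence structure may allow a smaller radius.

## 4. The oracle property

In this section $d\ge2$ and the observations are independent. Let $R_n$ and $\mathcal T$ refer to $\mathcal I=\{1,\dots,d\}$, and let $R_n^{\rm or}$ and $\mathcal T^{\rm or}$ refer to $\mathcal I=\{\alpha\}$. The oracle knows every other component but not $\mu$, so a gap between the two cannot be attributed to the intercept.

Put $b_{\min}(x_\alpha)=\min_{\mathbf z}b(x_\alpha,\mathbf z)$. In the oracle's version of (6), the supremum is approached by functions equal to $b_{\min}$ at $t$ and to $-b_{\min}$ outside a shrinking neighborhood of $t$. Hence

$$\mathcal T^{\rm or}=b_{\min}(t)+E\,b_{\min}(X_\alpha).$$

If $b$ is constant, then $\mathcal T=\mathcal T^{\rm or}=2b$. The minimum in (6) is then attained by a marginal integration contrast, namely the product of $\delta_t-F_\alpha$ with any probability law in $\mathbf z$.

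Now take conditionally normal errors, for which $b(\mathbf x)$ is $\sqrt{\pi/2}$ times the conditional standard deviation. Choose

$$b(\mathbf x)=\iota+|x_\alpha-x_j|,\qquad j\ne\alpha,\quad\iota>0. \tag{12}$$

Then

$$\mathcal T^{\rm or}=2\iota,\qquad \mathcal T=2\iota+E|X_\alpha-t| . \tag{13}$$

Indeed, setting $x_j=t$ in $|G|\le b$ gives $G_\alpha(t)-G_\alpha(x_\alpha)\le2\iota+|x_\alpha-t|$, which bounds $\mathcal T$ from above. For the reverse bound, add $|x_j-t|-|x_\alpha-t|$ to the oracle's functions.

In this example the oracle can rely on the accurate observations near the diagonal $x_\alpha=x_j$. Those observations alone cannot separate $m_\alpha$ from $m_j$.

**Theorem 4** *Let $d\ge2$, let the observations be independent, and assume (A2), (A4) and (A5).*

*(i) If $\nu=o(n^{-s/(2s+1)})$, then $R_n/R_n^{\rm or}\to1$ for every error law satisfying (A3).*

*(ii) Otherwise, for every $K_1<\infty$ there is a conditionally normal error law, satisfying (A3) and not depending on $n$, for which $\limsup R_n/R_n^{\rm or}>K_1$.*

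The loss is in the constant. Both radii have order $n^{-s/(2s+1)}+\nu$.

## Appendix

### A.1 Preliminaries

The assumptions are as follows.

- (A1): The sequence $W_i=(\mathbf X_i,\varepsilon_i)$ is strictly stationary and $\beta$-mixing, with $\beta_k=O(k^{-\delta})$ for some $\delta>1$. The pairs $(X_{0\alpha},X_{k\alpha})$, $k\ge1$, have densities bounded by a common constant.
- (A2): $\mathbf X$ takes values in $[0,1]^d$, where its density $f$ is continuous and positive.
- (A3): $p(\cdot|\mathbf x)$ is even, and $\mathbf x\mapsto\sqrt{p(\cdot|\mathbf x)}$ is continuous from $[0,1]^d$ into $H^1(\mathbb R)$.
- (A4): $m\in\mathcal M$, with $L,M>0$, $s>1/2$, $2s/(2s+1)<\eta\le1$ and $\eta<s$.
- (A5): $0\le\nu_n\to0$.

By (A3), $p(\cdot|\mathbf x)$ and $\dot p(\cdot|\mathbf x)$ are continuous in $\mathbf x$ as elements of $L^1$, and the conditional Fisher information is bounded. The functions $b$ and $\lambda(\mathbf x)=E\{\dot\vartheta(\varepsilon)|\mathbf X=\mathbf x\}$ are continuous and positive. Integration by parts gives $\int\dot\psi p\,de=\int\psi\ell p\,de$ for every score that we use.

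The function $\Delta_\kappa(y,\mathbf z)$ is convex and positively homogeneous in $(y,\kappa)$. It is nonincreasing in $\kappa$, uniformly Lipschitz in $y$, and at least $|y|/b(t,\mathbf z)-\kappa$.

Suppose $\kappa>0$ and $|y|>\kappa b(t,\mathbf z)$. The minimizer in (3) is then $y\ell$ clipped at the height $H$ that solves $\int(|y\ell|-H)_+p\,de=\kappa$, because clipping minimizes $v^2/2+H|y\ell-v|$ pointwise. Moreover $H\le y^2\kappa^{-1}\int\ell^2p\,de$. So for $\kappa>0$ and bounded $y$, the minimizer is odd and uniformly bounded.

Let $P_n$ denote the average over the unaltered sample. Call a function *local* if it vanishes for $|x_\alpha-t|>\Lambda h$. The first lemma uses the covariance bound underlying Viennet (1997) and the Lindeberg argument of Coulon-Prieur and Doukhan (2000).

**Lemma A.1** *Under (A1), (A2) and (A5), there is a set $\mathcal E$ as described in Section 3.3 such that the following hold for $t\notin\mathcal E$.*

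*(a) If $F$ takes values in a Euclidean space and $|F|\le1$, then*

$$E|(P_n-P)F|^2\le C/n,\qquad E|P_n[OF]-\nu PF|^2\le C\nu/n .$$

*If $F$ is local, both bounds gain a factor $\Lambda h$. The constant does not depend on the dimension of the space.*

*(b) If $F_n$ is real, local and centered, $|F_n|\le\Lambda^C(nh)^{-1/2}$ and $nPF_n^2\to\sigma^2\ge0$, then $\sum_iF_n(W_i)\to N(0,\sigma^2)$ in law.*

*Proof.* Let $\mathcal F_0=\sigma(W_i,i\le0)$. Let $b_k$ be the total variation distance between $P$ and the law of $W_k$ given $\mathcal F_0$, so that $Eb_k\le\beta_k$. For $\mathcal F_0$-measurable $V$ and $|F|\le1$,

$$|E\langle V,F(W_k)-PF\rangle|\le2E(|V|b_k). \tag{A.1}$$

This gives the first bound in (a).

Now suppose that $|V|\le1\{|X_{0\alpha}-t|\le l\}$ and $|F|\le1\{|x_\alpha-t|\le l\}$. Let $d_k(l)$ be the supremum of the left side of (A.1) over such $V$ and $F$. The pair densities give $d_k(l)\le Cl^2$. For $c\in(0,1)$, define the measure

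$$\mu_l(A)=\sum_{k>l^{c-1}}E[b_k1\{X_{0\alpha}\in A\}],$$

whose mass is at most $Cl^{(1-c)(\delta-1)}$. If $\mu_l([t-l,t+l])\le l^{1+c}$, then

$$\sum_{k\ge1}d_k(l)\le Cl^{1+c}. \tag{A.2}$$

Take a maximal disjoint family of intervals $[t-l,t+l]$ centered at points that violate this condition. It shows that all such points are covered by at most $Cl^{-(2-\delta+c\delta)}$ intervals of length $4l$. The points that violate the condition for infinitely many dyadic $l$ therefore form a set of dimension at most $2-\delta+c\delta$, which is empty if this number is negative. Let $\mathcal E$ be the intersection of these sets over $c$.

For $t\notin\mathcal E$, (A.2) holds for some $c>0$ and all small dyadic $l$. Taking $l\in[\Lambda h,2\Lambda h)$ gives the local variance bound. The bounds involving $O$ follow from

$$P_n[OF]-\nu PF=P_n[(O-\nu)F]+\nu(P_n-P)F,$$

in which the first sum has uncorrelated terms.

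For (b), put $S_j=\sum_{k\le j}F_n(W_k)$ and $F=e^{\mathrm iyF_n}-1$. Then

$$|Ee^{\mathrm iyS_n}-(Pe^{\mathrm iyF_n})^n|\le\sum_j\big|E[e^{\mathrm iyS_{j-1}}\{F(W_j)-PF\}]\big| .$$

Substitute $e^{\mathrm iyS_{j-1}}=1+\sum_{k<j}e^{\mathrm iyS_{k-1}}F(W_k)$. By (A.2), the right side is $O\{y^2\Lambda^Ch^{-1}(\Lambda h)^{1+c}\}=o(1)$. Lindeberg's theorem for independent variables completes the proof. ∎

The second lemma smooths a feasible pair.

**Lemma A.2** *Assume (A2) and (A3), and let $(g,G)$ be feasible for $(a,\kappa)$. Then $g,\dots,g^{(r)}$ are bounded by a constant that does not depend on the pair. For every $\theta\in(0,1)$ there are a compactly supported $g_1\in\theta\Sigma$ and a smooth $G^1\in\mathcal A$ such that*

$$|G^1|\le\theta\kappa b,\qquad g_1(0)+G^1_\alpha(t)=\theta^2g(0),$$

$$\iint\Delta_{\theta\kappa}^2\{g_1(u)+G^1(t,\mathbf z),\mathbf z\}f(t,\mathbf z)\,d\mathbf z\,du\le\theta^2a^2 .$$

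*Proof.* The lower bound on $\Delta$ and (4) bound the $L^1$ norm of $g$ on every unit interval. On such an interval, $g$ differs from its Taylor polynomial by at most $L$. Equivalence of norms on polynomials then bounds the derivatives.

Let $\mathbf V$ have independent coordinates with a smooth density supported in $(0,1)$, and put $G^\iota(\mathbf x)=E\,G\{(1-\iota)\mathbf x+\iota\mathbf V\}$. This function is smooth and additive. It tends to $G$ in $L^2$ as $\iota\to0$, and $|G^\iota|\le\kappa b/\theta$ for small $\iota$.

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi(0)=1$. Put $\chi_A=\chi(\cdot/A)$ and $g_A=\chi_A\{g-G^\iota_\alpha(t)\}$. The numbers $G^\iota_\alpha(t)$ are bounded. By Leibniz's rule, the Hölder seminorm of $g_A^{(r)}$ is at most $L+O(A^{-(s-r)})$, uniformly in $\iota$. Fix $A$ so that it is at most $L/\theta$.

We have

$$g_A(u)+G^\iota(t,\mathbf z)=\chi_A\{g(u)+\overline{G^\iota}(\mathbf z)\}+(1-\chi_A)G^\iota(t,\mathbf z).$$

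By convexity, $\Delta_{\kappa/\theta}$ of the left side is at most $\chi_A\Delta_{\kappa/\theta}(g+\overline{G^\iota},\mathbf z)$. If $a>0$, the Lipschitz property makes the weighted $L^2$ norm of this bound at most $a/\theta$ for small $\iota$.

If $a=0$, then $|g+\bar G|\le\kappa b(t,\cdot)$ almost everywhere. The function $\overline{G^\iota}$ is the smoothed version of $\bar G$ plus a constant tending to zero. Hence $|g+\overline{G^\iota}|\le\kappa b(t,\cdot)/\theta$ for small $\iota$, and the bound vanishes.

In both cases take $g_1=\theta^2g_A$ and $G^1=\theta^2G^\iota$. ∎

### A.2 Proof of Lemma 1

Finiteness follows from Lemma A.2. The constraints (4) are jointly convex in $(g,G,a,\kappa)$, which gives concavity, and monotonicity is clear. A small bump shows that $\omega(a,0)>0$ for $a>0$. A small constant shows that $\omega(0,\kappa)>0$ for $\kappa>0$. The substitution $(g,G)\mapsto(h^sg(\cdot/h),h^sG)$ gives the scaling relation.

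Let $V$ be the infimum in (5). The set $\mathcal D_0$ is nonempty, because the matrix $(\Pi[\dot\psi_iu^j])_{i,j\le r}$ is positive definite. For a feasible pair,

$$g(0)\le B(\psi)+\Pi[\psi\ell(g+\bar G)]+P[\varphi\ell G]-\mathcal R_{\psi,\varphi}(G).$$

The last three terms are at most $a(\Pi\psi^2)^{1/2}+\kappa\Pi\psi^*$, $\kappa P\varphi^*$ and $K_0\|\mathcal R_{\psi,\varphi}\|$, respectively. Thus $\omega\le V$.

For the converse, let $\Sigma_0$ consist of the $g\in\Sigma$ whose derivatives of orders $0,\dots,r$ vanish at zero. On $\mathcal D_0\times\mathcal D'$, the objective in (5) is the maximum of

$$-\Pi[\psi\ell(g_0+\bar G)]-P[\varphi\ell G]+\Pi[\psi v]+w_1(\psi)+w_2(\varphi). \tag{A.3}$$

The maximum is over $g_0\in\Sigma_0$, over $G\in\mathcal A$ with $\|G\|\le K_0$, over odd $v$ with $\Pi v^2\le a^2$, and over linear functionals with $|w_1(\psi)|\le\kappa\Pi\psi^*$ and $|w_2(\varphi)|\le\kappa P\varphi^*$. These sets are convex. They are compact for the locally uniform, weak and pointwise topologies, respectively.

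Kneser's (1952) theorem permits the exchange of infimum and maximum for a biaffine function on two convex sets, when the maximizing set is compact and the function is upper semicontinuous on it. Hence one choice of $(g_0,G,v,w_1,w_2)$ makes (A.3) at least $V$ on all of $\mathcal D_0\times\mathcal D'$.

An affine function that is bounded below on an affine space is constant. Therefore $w_2(\varphi)=P[\varphi\ell G]$. Also, the part of (A.3) that involves $\psi$ is a linear combination of the functionals defining $\mathcal D_0$. It thus equals $\Pi[\psi\ell Q]$ on $\mathcal D$, for a polynomial $Q$ of degree at most $r$ with $Q(0)\ge V$. Put $g=g_0+Q$ and $w=(g+\bar G)\ell-v$. Then

$$|\Pi[\psi w]|\le\kappa\Pi\psi^*,\qquad |P[\varphi\ell G]|\le\kappa P\varphi^* .$$

By density, these inequalities hold for all odd, continuous, compactly supported scores. Apply the first to products $\chi(u,\mathbf z)\zeta(e)$, where $\chi\ge0$ and $\zeta$ ranges over a countable dense set of odd functions bounded by one. Since $w$ is odd, this gives $\int|w|p\,de\le\kappa$ for almost every $(u,\mathbf z)$. The second inequality similarly gives $|G|\le\kappa b$. So $(g,G)$ is feasible, and $\omega\ge g(0)\ge V$.

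For bounded $\kappa$ we may fix $K_0$. Then (5) is an infimum of affine functions of $(a,\kappa)$, so $\omega$ is upper semicontinuous. Lower semicontinuity follows from monotonicity and $\omega(\theta a,\theta\kappa)\ge\theta\omega(a,\kappa)$ for $\theta<1$. ∎

### A.3 Proof of Corollary 1

By scaling and continuity, $\omega_n\sim\omega(z_\gamma n^{-1/2},0)$ in case (i), and $\omega_n\sim\nu\,\omega(0,1)$ in case (ii). For $\kappa=0$, condition (4) reads $G=0$ and $J\int g^2\le a^2$. Rescaling $g$ proves (i).

If $G$ is continuous and $|G|\le b$, then $G$ and the constant $g=G_\alpha(t)$ are feasible for $(0,1)$. Conversely, apply Lemma A.2 to a pair feasible for $(0,1)$. For small $l$, the continuous additive function $g_1\{(x_\alpha-t)/l\}+G^1(\mathbf x)$ is bounded in absolute value by $b$. Its centered $\alpha$th component at $t$ is $\theta^2g(0)+O(l)$. This identifies $\omega(0,1)$ with the supremum in (6).

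That supremum is the norm of the functional $G\mapsto G_\alpha(t)$ with respect to $\|G/b\|_\infty$. Its continuous extensions to all continuous functions on the cube are exactly the signed measures with the stated marginals, and such an extension has norm $\int b\,d|\pi|$. The Hahn–Banach theorem gives the last equality. ∎

### A.4 Proof of Theorem 1

It suffices to consider subsequences on which $(a_n,\kappa_n)\to(a,\kappa)$. Take a feasible pair with $g(0)>0$, fix $\theta\in(0,1)$, and apply Lemma A.2. With $u=(x_\alpha-t)/h$, put

$$D_n(\mathbf x)=g_1(u)+G^1(\mathbf x),\qquad m^\pm=\pm h^sD_n .$$

Since $\theta<1$ and $\eta<s$, both functions belong to $\mathcal M$ for large $n$. Their centered $\alpha$th components at $t$ are $\pm h^s\{\theta^2g(0)+O(h)\}$.

Write $p=p(\cdot|\mathbf x)$ and $p_\pm=p(\cdot\mp h^sD_n(\mathbf x)|\mathbf x)$. Let $v(u,\mathbf z,\cdot)$ attain $\Delta_{\theta\kappa}\{g_1(u)+G^1(t,\mathbf z),\mathbf z\}$. It is odd, vanishes off the support of $g_1$, and satisfies $\Pi v^2\le\theta^2a^2$.

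We use the following fact. Suppose two laws have densities $1\pm y_n$ with respect to their average, where $\sup|y_n|\to0$ and $nEy_n^2\to\sigma^2$ under the average. By Lindeberg's theorem, the log likelihood ratio of $n$ observations tends to $N(\pm2\sigma^2,4\sigma^2)$ under the two laws. The smallest sum of the two testing errors therefore tends to $2\Pr\{N(0,1)>\sigma\}$.

*Case $\kappa>0$.* Here $v$ is bounded. Let $v_n=v\,1\{p_++p_-\ge2\theta p\}$, which is still odd. The excluded set has $p$-mass $O(h^s)$, uniformly in $\mathbf x$, since $\|p_\pm-p\|_1=O(h^s)$. Put

$$k_n=(1-\nu)(p_+-p_--2h^sv_np).$$

This function integrates to zero in $e$. We claim that, uniformly in $\mathbf x$ and for large $n$,

$$\|k_n\|_1\le2h^s\{\theta\kappa+o(1)\}\le2\nu .$$

Off the support of $g_1$, this follows from $\|p_+-p_-\|_1\le2h^s|G^1|/b$. On the support, continuity of $\dot p$ in $L^1$ gives

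$$p_+-p_-=2h^s\{g_1(u)+G^1(t,\mathbf z)\}\,(\ell p)(t,\mathbf z,\cdot)+o(h^s)$$

uniformly in $L^1$. The claim then follows from the constraint in (3).

Let $k_n^+$ and $k_n^-$ be the positive and negative parts of $k_n$. Under $m^\pm$, draw each outlier independently from the probability density

$$\nu^{-1}\big\{k_n^\mp+(\nu-\|k_n\|_1/2)\,p\big\}.$$

The observed conditional densities $p'_\pm$ then satisfy

$$p'_+-p'_-=2(1-\nu)h^sv_np,\qquad p'_++p'_-\ge2(1-\nu)\theta p\quad\text{where }v_n\ne0 .$$

Hence $y_n=(p'_+-p'_-)/(p'_++p'_-)$ tends to zero uniformly. If $a>0$, then

$$nEy_n^2\le\theta^{-1}nh^{2s+1}\{\Pi v^2+o(1)\}\le\theta z_\gamma^2+o(1).$$

If $a=0$, then $y_n=0$ almost everywhere. In either case the smallest sum of errors has lower limit greater than $2\gamma$.

*Case $\kappa=0$.* Now $nh^{2s+1}=1$ for large $n$, $a=z_\gamma$, $G^1=0$ and $v=g_1\ell$. Alter no response. Let $v'$ be $v$ clipped at a large fixed height. By (A3),

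$$n\iint\Big\{\sqrt{p_\pm}-\sqrt{(1\pm h^sv')p}\Big\}^2f\,de\,d\mathbf x\to\tfrac14\Pi(v-v')^2 .$$

The corresponding product laws are thus asymptotically as close as we wish in total variation. Apply the fact above with $y_n=h^sv'$. Since $\Pi v'^2\le\theta^2z_\gamma^2$, we reach the same conclusion.

If $\rho_n(T)<m^+_\alpha(t)$, the test based on the sign of $T$ has both errors at most $\gamma$. This is impossible for large $n$. Therefore $\liminf h^{-s}R_n\ge\theta^2g(0)$. Let $\theta\to1$ and $g(0)\to\omega(a,\kappa)$. ∎

### A.5 Proof of Lemma 2

Let $\Pi_n$ put mass $1/(nh)$ at each $(U_i,\mathbf Z_i,\varepsilon_i)$, and let $\Pi_h=E\Pi_n$. On bounded ranges of $u$, the density of $\Pi_h$ tends to that of $\Pi$ in $L^1(de)$, uniformly in $(u,\mathbf z)$.

Below, $c>0$ may decrease from line to line and absorbs powers of $\Lambda$. Put $\varrho_n=N^{1/2}h^{s+1/2}$. Since $\tau>1$ and $n^{-1/2}\le h^{s+1/2}$, we have $\varrho_n\ge\max\{h^s,(N/n)^{1/2}\}$. The choice of $\tau$ gives

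$$N^{1/2}\varrho_n=O(h^c),\qquad \varrho_n^2+N^{-\eta}+n^{-1/2}=O(h^{s+c}). \tag{A.4}$$

Every random bound below comes from Lemma A.1(a), applied to functions of the unaltered sample and the $O_i$. The bounds are therefore uniform in $m$ and in the values of the outliers. At the cost of a power of $\Lambda$, they hold simultaneously for all scores of index at most $j_n$ and their pairwise products.

*Step 1: the first pilot.* By (A2), each $G\in\mathcal G$ has a decomposition with $\sum_j\|G_j\|\le C\|G\|$. Thus $\|G\|_\infty\le CN^{1/2}\|G\|$ and $\|\bar G\|\le C\|G\|$. Also, $|G|$ has the majorant $\sum_j|G_j|\in\mathcal G$, of norm at most $C\|G\|$.

Let $\Phi$ be the vector of an orthonormal basis of $\mathcal G$, so that $|\Phi|\le CN^{1/2}$. Lemma A.1 gives

$$|P_n[\vartheta\Phi]|=O_p(\varrho_n),\qquad |(P_n-P)[\Phi\Phi^\top]|+|(P_n-P)[\dot\vartheta\Phi\Phi^\top]|=O_p(h^c).$$

Through the majorant, it also gives $P_n[O|G|]\le O_p(\varrho_n)\|G\|$ for all $G\in\mathcal G$.

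Choose $m^N\in\mathcal G$ with $\|m^N-m\|_\infty\le CN^{-\eta}$. The derivative of the averaged loss at $m^N+G$, in the direction $G$, is at least

$$P_n[\dot\vartheta G^2]-|P_n[\vartheta G]|-C\{N^{-\eta}P_n|G|+P_n|G|^3+P_n[O|G|]\}.$$

On the sphere $\|G\|=A\varrho_n$, this is at least $\{\min\lambda-o_p(1)\}A^2\varrho_n^2-A\,O_p(\varrho_n^2)$. By convexity, $D=\tilde m-m^N$ satisfies

$$\|D\|=O_p(\varrho_n),\qquad \|\tilde m-m\|_\infty=O_p(h^c).$$

For additive $G$, the difference $G^\circ-\bar G$ is the constant $(P_n-P)G_\alpha$. It is $O_p(n^{-1/2})$ for $m^N$ and $O_p(\varrho_n^2)$ for $D$. Hence, uniformly in $\mathbf z$,

$$\tilde m^\circ-\bar m=\bar D+O_p(h^{s+c}). \tag{A.5}$$

*Step 2: linearization.* Let $\psi,\varphi$ be nonrandom odd scores that are bounded by $\Lambda^C$, together with two derivatives in $e$. Suppose that $\psi$ vanishes for $|u|>\Lambda$. Let $S(\psi,Q)$ and $S'(\varphi)$ denote the two normalized sums in (9), with $(\psi,\varphi,Q)$ in place of $(\psi_{\hat\xi},\varphi_{\hat\xi},\tilde Q)$.

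Let $Q_0$ be the Taylor polynomial of degree $r$ of $u\mapsto m_\alpha(t+hu)$, and put $H_Q(u)=m_\alpha(t+hu)-Q(u)$. We measure polynomials by the Euclidean norm of their coefficients. We claim that, uniformly in $|Q-Q_0|\le\Lambda h^s$,

$$S'(\varphi)=-P[\dot\varphi D]+\Theta'+O_p(h^{s+c}),\qquad|\Theta'|\le\nu P\varphi^*, \tag{A.6}$$

$$S(\psi,Q)=\Pi_n\psi+\Pi_h[\dot\psi(H_Q-\bar D)]+\Theta+O_p(h^{s+c}),\qquad|\Theta|\le\nu\Pi_h\psi^* . \tag{A.7}$$

Here $D$ is held fixed in the integrals, and $\Theta=\Theta'=0$ if no response is altered.

First evaluate the sums at the unaltered responses, keeping the same pilots. For (A.6), expand to second order in $e$. The terms $P_n\varphi$, $(P_n-P)[\dot\varphi D]$ and $P_nD^2$ have orders $n^{-1/2}$, $\varrho_n^2$ and $\varrho_n^2$, up to powers of $\Lambda$. The approximation error has order $N^{-\eta}$. All are negligible by (A.4).

For (A.7), the residual is $\varepsilon_i+H_Q(U_i)-\bar D(\mathbf Z_i)+O_p(h^{s+c})$ by (A.5), and $|H_Q|\le\Lambda^Ch^s$ on $|u|\le\Lambda$. For local $F$, Lemma A.1 gives

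$$(\Pi_n-\Pi_h)F=O_p(\Lambda h^s\sup|F|). \tag{A.8}$$

Apply this to $\dot\psi H_{Q_0}$, $\dot\psi u^j$ and $\dot\psi\Phi$. We obtain

$$(\Pi_n-\Pi_h)[\dot\psi(H_Q-\bar D)]=O_p\{\Lambda^Ch^s(h^s+N^{1/2}\varrho_n)\}.$$

Applying it to $1\{|u|\le\Lambda\}\Phi\Phi^\top$ gives

$$\Pi_n[1\{|u|\le\Lambda\}\bar D^2]=O_p\{\Lambda\varrho_n^2(1+Nh^s)\}.$$

Both are $O_p(h^{s+c})$, as is the contribution of $H_Q^2$.

Altering the responses changes $S'(\varphi)$ by at most

$$P_n[O\varphi^*]+|P_n[O\varphi(\mathbf X,\varepsilon)]|+\Lambda^C\|\tilde m-m\|_\infty P_nO=\nu P\varphi^*+O_p(h^{s+c}).$$

The same argument applies to $S(\psi,Q)$. There the fluctuations have order $\Lambda^C\{\nu/(nh)\}^{1/2}\le\Lambda^Ch^{3s/2}$. This proves (A.6) and (A.7).

*Step 3: the effect of the pilot error.* Put

$$\mathcal R_h(G)=P[\dot\varphi G]+\Pi_h[\dot\psi\bar G].$$

By (A2), $\mathcal R_h(G)=P[wG]$ for a function $w(\mathbf x)$ bounded by $\Lambda^C$. Define $q\in\mathcal G$ by

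$$P[\lambda qG]=\mathcal R_h(G)\qquad\text{for all }G\in\mathcal G .$$

Then $\|q\|\le\|\mathcal R_h\|/\min\lambda$.

Take for $G$ the indicator of a cell $I$ in coordinate $j$. Since $q-q_j$ does not depend on $x_j$,

$$|q_j(I)|\,P[\lambda1_I]\le P[|w|1_I]+P[|q-q_j|1_I]\le CN^{-1}(\Lambda^C+\|q\|).$$

Thus $\|q\|_\infty\le\Lambda^C$, and (A.6) applies to the score $q\vartheta$. The first order condition for $\tilde m$ says that $S'(q\vartheta)=0$. Consequently

$$\mathcal R_h(D)=P[\lambda qD]=\Theta''+O_p(h^{s+c}),\qquad|\Theta''|\le\nu\|q\|, \tag{A.9}$$

where $\Theta''=0$ if no response is altered.

*Step 4: the second pilot.* Apply (A.7) and (A.9) with $\psi=\psi_j$, $j\le r$, and $\varphi=0$. For these scores $\|q\|\le C$. Also $\Pi_n\psi_j=O_p(h^s)$, by (A.2) with $l\asymp h$. Hence

$$S(\psi_j,Q)=-\Pi_h[\dot\psi_j(Q-Q_0)]+O_p(h^s).$$

The matrix $(\Pi_h[\dot\psi_iu^j])_{i,j\le r}$ is uniformly positive definite. The convexity argument of Step 1 gives $|\tilde Q-Q_0|=O_p(h^s)$.

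*Step 5: the selected scores.* Define $C_n(\xi)$ by (7) and (8), with $P,\Pi_h,\bar G$ in place of $\tilde P,\tilde\Pi,G^\circ$. We show that

$$\sup_{|\xi|\le\Lambda}|\tilde C(\xi)-C_n(\xi)|=O_p(h^c). \tag{A.10}$$

The residuals with $O_i=0$ differ from the errors by $O_p(h^c)$, uniformly in $i$. The observations with $O_i=1$ have $\tilde P$-mass $O_p(\nu)$, and $\tilde\Pi$-mass $O_p(\Lambda\nu)$ on $|u|\le\Lambda$. In every term except the one containing $\tilde q_\xi$, we may therefore replace $\tilde P,\tilde\Pi$ by $P_n,\Pi_n$. We treat the terms in turn.

- The variance term is handled by (A.8), applied to products of scores.

- In the bias term, approximate $g\in\Sigma_\Lambda$ on $[-\Lambda,\Lambda]$ by a step function with cells of length $h^s$. The error is $O(h^c)$, and the vector of cell values has norm at most $\Lambda^Ch^{-s/2}$. Apply (A.8) to the vector of products of $\dot\psi_j$ with the cell indicators.

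- For the terms containing $\psi_\xi^*$ and $\varphi_\xi^*$, we need a bound that is uniform in $\xi$. For fixed $\xi$, Lemma A.1 bounds the root mean square error by $\Lambda^Ch^s$. Uniformity is proved at the end of this step.

- In the basis $\Phi$, the matrix of (7) differs from $P[\lambda\Phi\Phi^\top]$ by $O_p(h^c)$ in operator norm. This follows from Step 1 and $\|P_n[O\Phi\Phi^\top]\|_{\rm op}\le\nu+O_p(h^c)$. On the right side of (7), take $\|G\|\le1$. The sampling error, the outliers and the difference $G^\circ-\bar G$ each contribute $O_p(\Lambda^CN^{1/2}h^s)$. The other residuals contribute $O_p(h^c)$, because the majorant of Step 1 gives $P_n|G|+\Pi_n[1\{|u|\le\Lambda\}|\bar G|]=O_p(\Lambda^C)$. So (7) is nonsingular with probability tending to one, and $(\tilde P\tilde q_\xi^2)^{1/2}=\|q_\xi\|+O_p(h^c)$.

It remains to prove uniformity in the third item. Let $F_\xi$ be $h^{-1}\psi_\xi^*$ or $\varphi_\xi^*$. This function is nonnegative, and it is Lipschitz in $\xi$ with a constant whose $P$- and $P_n$-averages are $O_p(\Lambda^C)$. It therefore suffices to consider an $h$-net of $\{|\xi|\le\Lambda\}$, whose cardinality is at most $\exp(\Lambda^C)$.

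Split the sample into consecutive blocks of length $l=\lceil h^{-2s+c_0}\rceil$, where $c_0>0$ is small, and treat odd and even blocks separately. Successive maximal coupling replaces each family by independent blocks with the same laws, and changes each block with probability at most $\beta_l$. Since $F_\xi\le\Lambda^C/h$, the change in the average, maximized over $\xi$, has expectation at most

$$\Lambda^C\beta_l/h\le\Lambda^Ch^{\delta(2s-c_0)-1}=O(h^c).$$

Here we used $2s\delta>1$. In the coupled average, each block contributes at most $\Lambda^Cl/(nh)\le\Lambda^Ch^{c_0}$. The contributions are nonnegative with total mean at most $\Lambda^C$, so their total variance is also at most $\Lambda^Ch^{c_0}$. Bernstein's inequality bounds the probability of a deviation $h^{c_0/3}$ by $2\exp(-h^{-c_0/3}\Lambda^{-C})$. A union bound over the net completes the proof of (A.10).

Let $\xi_n$ minimize $C_n$. Since $C_n(0)=\tilde C(0)=\Lambda$, both minimizers lie in $|\xi|\le\Lambda$. Strong convexity gives

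$$|\hat\xi-\xi_n|^2/\Lambda\le C_n(\hat\xi)-C_n(\xi_n)=O_p(h^c).$$

By Steps 2 to 4, the quantities $S(\psi_j,\tilde Q)$ and $S'(\varphi_j)$, $j\le j_n$, are simultaneously $O_p(\Lambda^Ch^s)$. Replacing $\hat\xi$ by $\xi_n$ in (9) therefore costs $O_p(h^{s+c})$.

*Step 6: the value of the criterion.* Consider a subsequence with $(a_n,\kappa_n)\to(a,\kappa)$, and fix $\psi\in\mathcal D_0$ and $\varphi\in\mathcal D'$. By adding $o(1)$ multiples of $\psi_0,\dots,\psi_r$ to $\psi$, we can arrange that $\Pi_h[\dot\psi u^j]=1\{j=0\}$ exactly. The supremum over $\Sigma_\Lambda$ then equals the supremum over $\Sigma_0$, and tends to $B(\psi)$.

The variance and gross error terms converge to those in (5), and the quadratic penalty tends to zero. Also $\|q\|\le\|\mathcal R_{\psi,\varphi}\|/\min\lambda+o(1)$. Lemma 1, with $K_0$ large, now gives

$$C_n(\xi_n)\le\omega(a_n,\kappa_n)+o(1). \tag{A.11}$$

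*Step 7: conclusion.* Put $\psi^{(n)}=\psi_{\xi_n}$. Let $B_n$ be the first term of $C_n(\xi_n)$, and let $\Gamma_n$ be the expression multiplying $\kappa_n$. Then (A.11) gives (11). By (A.6), (A.7) and (A.9),

$$\hat m_\alpha(t)-m_\alpha(t)=\Pi_n\psi^{(n)}+\{\Pi_h[\dot\psi^{(n)}H_{\tilde Q}]-H_{\tilde Q}(0)\}+\Theta_n+O_p(h^{s+c}),$$

where $\Theta_n=\Theta+\Theta'-\Theta''$.

Write $H_{\tilde Q}=H_{Q_0}+(Q_0-\tilde Q)$. By the definition of $\Sigma_\Lambda$, the polynomial contributes at most $CB_n|\tilde Q-Q_0|/\Lambda=o_p(h^s)$. Since $h^{-s}H_{Q_0}\in\Sigma_0$, the remaining term $\mathrm{bias}_n(m)=\Pi_h[\dot\psi^{(n)}H_{Q_0}]$ is at most $h^sB_n$ in absolute value. ∎

### A.6 Proof of Theorem 2

By (11), $a_n\sigma_n$ is bounded. Pass to a subsequence on which it tends to $v_0$. Lemma A.1(b), with $F_n=\psi^{(n)}/(nh^{1+s})$, gives

$$h^{-s}\Pi_n\psi^{(n)}\xrightarrow{\mathcal L}N(0,v_0^2/z_\gamma^2).$$

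For every $\iota>0$, this limit law gives probability strictly less than $\gamma$ to each tail beyond $v_0+\iota$. By (10) and (11),

$$\rho_n\{\hat m_\alpha(t)\}\le h^s\{B_n+a_n\sigma_n+\kappa_n\Gamma_n+o(1)\}\le\{1+o(1)\}\,\omega_n . \tag{A.12}$$

Together with Theorem 1, this proves the claims about radii.

The numbers $B_n,\sigma_n,\Gamma_n$ and $C_n(\xi_n)$ are unchanged if the process is replaced by an independent sequence with the same marginal law. For that sequence, Theorem 1 and (A.12) give the reverse of (A.11). By (A.10), $h^s\tilde C(\hat\xi)/\omega_n\to1$ in probability. ∎

### A.7 Proof of Theorem 3

Here $a_n$ is bounded away from zero, so $\sigma_n$ is bounded by (11). Pass to a subsequence with $(a_n,\kappa_n,\sigma_n)\to(a,\kappa,\sigma)$.

Consider again the independent sequence with marginal law $P$. Keep the estimator fixed, but evaluate its radius at another level $\gamma'\in(0,1/2)$. Put $a'=az_{\gamma'}/z_\gamma$. The argument for (A.12) bounds this radius above by $h^s\{\omega(a,\kappa)+(a'-a)\sigma+o(1)\}$. Theorem 1 bounds it below by $h^s\{\omega(a',\kappa)-o(1)\}$. Therefore

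$$\omega(a',\kappa)\le\omega(a,\kappa)+(a'-a)\sigma\qquad\text{for all }a'>0 .$$

Since $\omega(a',\kappa)\ge\omega(a',0)\to\infty$ as $a'\to\infty$, we have $\sigma>0$. The same inequality identifies $\sigma$ with $\partial\omega/\partial a$ whenever that derivative exists. It exists for $\kappa=0$, because $\omega(a,0)$ is a multiple of $a^{2s/(2s+1)}$.

The normal limit follows from (10), Lemma A.1(b) and $h^s\asymp(nh)^{-1/2}$. Consistency of the variance estimate follows from Step 5 of Section A.5.

Finally, suppose that $s<r+1$ and that $m_\alpha^{(r+1)}$ is bounded. On $[-\Lambda,\Lambda]$, the function $h^{-s}H_{Q_0}$ then agrees with a member of $C\Lambda h^{r+1-s}\Sigma_0$. Hence $\mathrm{bias}_n(m)=o(h^s)$. ∎

### A.8 Proof of Theorem 4

Theorem 2, applied to both choices of $\mathcal I$, gives

$$R_n/R_n^{\rm or}\sim\omega(a_n,\kappa_n)/\omega^{\rm or}(a_n,\kappa_n).$$

In case (i), $(a_n,\kappa_n)\to(z_\gamma,0)$. At $\kappa=0$, condition (4) forces $G=0$, so the two moduli agree. Continuity proves (i).

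In case (ii), take a subsequence with $(a_n,\kappa_n)\to(a,\kappa)$ and $\kappa>0$. This subsequence does not depend on the error law. Start from the normal law (12), multiply the errors by $A$, and call the resulting modulus $\omega_A$. Then $b$ becomes $Ab$, and $\Delta_\kappa(y,\mathbf z)$ becomes $\Delta_\kappa(y/A,\mathbf z)$. The substitution $g=Ag_0(\cdot/A^{1/s})$, $G=AG_0$ gives

$$\omega_A(a,\kappa)=A\,\omega_1(aA^{-1/(2s)},\kappa).$$

The same identity holds for the oracle. By continuity and (13),

$$\lim_{A\to\infty}\frac{\omega_A(a,\kappa)}{\omega_A^{\rm or}(a,\kappa)}=\frac{\mathcal T}{\mathcal T^{\rm or}}=1+\frac{E|X_\alpha-t|}{2\iota}.$$

Choose $\iota$ so that this limit exceeds $K_1$, and then choose $A$ large. ∎

## References

Armstrong, T. B., and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655-683.

Bickel, P. J. (1984). Robust regression based on infinitesimal neighbourhoods. *Annals of Statistics* **12**, 1349-1368.

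Boente, G., and Martínez, A. (2017). Marginal integration M-estimators for additive models. *TEST* **26**, 231-260.

Chichignoud, M., and Lederer, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20**, 1560-1599.

Coulon-Prieur, C., and Doukhan, P. (2000). A triangular central limit theorem under a new weak dependence condition. *Statistics and Probability Letters* **47**, 61-68.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* **22**, 238-270.

Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P., and Singh, A. (2018). Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406.

Fan, J., Härdle, W., and Mammen, E. (1998). Direct estimation of low-dimensional components in additive models. *Annals of Statistics* **26**, 943-971.

Hable, R., Ruckdeschel, P., and Rieder, H. (2010). Optimal robust influence functions in semiparametric regression. *Journal of Statistical Planning and Inference* **140**, 226-245.

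Horowitz, J., Klemelä, J., and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**, 271-298.

Horowitz, J., and Lee, S. (2005). Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association* **100**, 1238-1249.

Huber, P. J. (1968). Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **10**, 269-278.

Kneser, H. (1952). Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences* **234**, 2418-2420.

Kohl, M. (2005). Numerical contributions to the asymptotic theory of robustness. Ph.D. dissertation, Universität Bayreuth.

Kong, E., Linton, O., and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26**, 1529-1564.

Lee, Y. K., Mammen, E., and Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. *Annals of Statistics* **38**, 2857-2883.

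Li, Y., and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Linton, O., and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82**, 93-100.

Rieder, H. (1980). Estimates derived from robust tests. *Annals of Statistics* **8**, 106-115.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics* **13**, 689-705.

Tamine, J., Härdle, W., and Yang, L. (2002). M robustified additive nonparametric regression. Discussion paper, Sonderforschungsbereich 373, Humboldt-Universität zu Berlin.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probability Theory and Related Fields* **107**, 467-492.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

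Wang, L., and Yang, L. (2007). Spline-backfitted kernel smoothing of nonlinear additive autoregression model. *Annals of Statistics* **35**, 2474-2503.

Young, E. H., Shah, R. D., and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

Zhao, P., and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. *Proceedings of the AAAI Conference on Artificial Intelligence* **38**. arXiv:2305.16771.
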